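# One Attack for Every Reward: Complete Poisoning Attacks on Reinforcement Learning and Their Rate-Distortion Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisoning attacks on reinforcement learning (RL) are usually designed for one reward or one learner, so surviving one attack says little about the next. We show that a single attack can stand in for all the others. For any class of $N$ transition kernels and $n$ training episodes, we construct an attack that uses neither the reward, nor the prior, nor the learning algorithm. For every reward and against every defense, it forces the regret of the best adaptive attack on $C$ episodes, up to an additive $\varepsilon$ in normalized regret. It corrupts $2\varepsilon^{-1}(C+\sqrt{2n\ln N})\ln N$ episodes in expectation, whatever the numbers of states and actions and the horizon. A matching filter turns any learner that survives this attack into one that survives all attacks of budget $C$. When the prior is known, one random delusional kernel drawn before training suffices, and $\ln N$ is replaced by the rate-distortion function of the prior. The overhead $\varepsilon^{-1}\ln N$ is optimal up to a constant, even if there are only two possible rewards. For every class of deterministic kernels, we determine the optimal overhead up to a constant.

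## 1 Introduction

Attacks on RL are studied in order to find out the worst that can happen to an agent trained on untrusted data. A particular attack answers only half of this question. If it succeeds, the agent is vulnerable. If it fails, another attack may still succeed.

Lu, Lai and Xu [1] proposed an attack that is not tied to a particular task. The attacker replaces the true kernel $X$ by a random delusional kernel $Y$, chosen to minimize the mutual information $I(X;Y)$ under a budget. This objective does not mention the reward, and the victim is allowed to know the attack. Under a gap assumption, they bound the victim's regret from below by Fano's inequality. That bound does not compare their attack with others, in particular with attacks that know the reward and react to the victim's exploration. Their proposal therefore raises a basic question:

*Can one attack, designed without the reward, be as harmful as every other attack against every defense? If so, how much more budget does it need?*

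We answer both parts. We call an attack *complete* if the victim can reproduce it from data poisoned by any attack within a given budget. A defense against a complete attack is then a defense against all of those attacks.

A robot with an unknown slip probability $\alpha$ illustrates the construction. Suppose that a fraction $B$ of its trials is corrupted. A random subsample of $\varepsilon/B$ trials is clean with probability at least $1-\varepsilon$, so no attacker can destroy what this subsample reveals. Showing the victim only a fake $\alpha$ estimated from such a subsample is thus a complete attack. It is expensive, because the estimate is off by about $\sqrt{B/\varepsilon}$.

Now suppose that each retained trial comes with its random seed, a uniform number $u$ such that the robot slips exactly when $u<\alpha$. Then $\varepsilon/B$ trials locate $\alpha$ to within about $B/\varepsilon$, and the fake is much cheaper to maintain. The victim can still reproduce these seeded trials from poisoned data, by comparing each seed with a robust estimate of $\alpha$. We show that this idea works for arbitrary kernels and adaptive learners.

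Our results are as follows.

- **A complete attack exists** for every finite class, with budget overhead $O(\varepsilon^{-1}\ln N)$ once $C\ge\sqrt{n\ln N}$ (Theorem 3.1).
- **The attack can take the form proposed in [1]**, a single random kernel fixed before training. Its overhead is governed by the optimal value of the rate-distortion program of [1] (Theorem 4.1).
- **The overhead is necessary.** It is already needed for two rewards (Theorem 5.1). For every deterministic class it is of order $\varepsilon^{-1}$ times the Littlestone dimension (Theorem 5.2). A term of order $\sqrt n$ cannot be removed (Theorem 5.3).
- **The attack can be run online on state observations alone**, at a further logarithmic factor (Theorem 6.1).

**Related works.** We discuss attacks, defenses, and the tools that we borrow.

(1) **Poisoning attacks.** Environment, action and reward poisoning are usually analyzed for a given target policy [2, 3, 4]. Some attacks work against a family of learners [5] or without access to rewards [6]. To our knowledge, no attack on RL has been shown to match the best attack for all rewards at once.

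(2) **Defenses and reductions between adversaries.** Corruption-robust RL bounds the regret for a given objective [7, 8, 9], and Chen and Rakhlin [10] treat general model classes with a given loss. Differential privacy and subsampling limit the influence of a few poisoned points [12, 13]. The closest result in spirit is due to Blanc and Valiant [11]. For independent samples, they show that a subsampling filter reduces adaptive adversaries to oblivious ones. Their oblivious adversary still depends on the task. Here the learner is interactive, and the whole family of adversaries is reduced to one explicit attack.

(3) **Tools.** Completeness is an interactive form of Blackwell's comparison of experiments [14]. Seeded trials are correlated sampling [15, 16], which is also used to obtain replicable algorithms [17]. Our forecaster combines approachability and defensive forecasting [18, 19] with the tests of Yatracos [20]. The cost bound is a halving argument with randomly queried labels [21, 22]. An analogous factor $\ln N$ appears in random partitions of metric spaces [24].

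## 2 Problem Formulation

We consider episodic MDPs with $S$ states, $A$ actions, $T$ steps and a fixed initial state. A kernel $x$ specifies the law $x_h(s,a)$ of the next state at each step $h$. A policy $\pi$ is a deterministic, possibly history-dependent rule for one episode. The learner may choose it at random. Rewards are known to the learner. Unknown rewards with finitely many values can be made part of the state.

We write $x^\pi$ for the law of the trajectory, which lies in a finite set $\mathcal T$. For a distribution $q$ over kernels, $q^\pi=\sum_xq(x)x^\pi$. The distance between two kernels is
$$d(x,y)=\max_\pi \mathrm{TV}(x^\pi,y^\pi).$$
Information is measured in nats.

**Attack setting.** The true kernel $X$ belongs to a known class $\Omega$. Training lasts $n$ episodes. In episode $t$:

1. the learner announces a policy $\pi_t$;
2. the environment draws $\tau_t\sim X^{\pi_t}$;
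3. the attacker sees $\tau_t$ and reports a trajectory $z_t$.

The *cost* of the attack is the number of episodes with $z_t\ne\tau_t$. Its *budget* is its largest expected cost over all kernels and learners. The learner's *view* consists of its own coins, its policies and the trajectories it receives. After training it outputs a policy $\hat\pi$.

The attacker knows $X$ and everything that has happened so far, including past coin tosses. It may be designed for the reward and the learner. An attacker who alters transitions, actions or observations during an episode is a special case: take $\tau_t$ to be the trajectory that would have occurred without interference.

**Definition** (Regret). For a reward $r$, let $\mathrm{Reg}_r(x,\pi)=V_x^*-V_x^\pi$, and let $\Delta_r$ be its supremum over $x\in\Omega$ and $\pi$. Given a prior on $X$, the *optimal attack regret* is
$$\mathrm{Reg}^*_r(C)=\inf_{\text{learner}}\ \sup_{\text{attack}}\ \mathbb E\,\mathrm{Reg}_r(X,\hat\pi).$$
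The supremum is over attacks whose expected cost against that learner, averaged over $X$, is at most $C$.

In this benchmark the attacker knows the reward and moves second. Our attacks move first and are known to the victim. Our upper bounds use only that the regret lies in $[0,\Delta_r]$, so they also cover the sup-norm regret of [1].

A *filter* sits between the attacker and the learner. It passes $\pi_t$ on unchanged, receives $z_t$, and gives the learner a trajectory of its own choice. It does not know $X$.

**Definition** (Complete attack). Let $U$ be an attack that uses only $X$ and the policies and trajectories so far. It is *$(C,\varepsilon)$-complete* if there is a filter with the following property. For every $X\in\Omega$, every learner, and every attack of expected cost at most $C$ against the filtered learner, these two laws are within $\varepsilon$ in total variation:

- the view of the filtered learner under that attack;
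- the view of the unfiltered learner under $U$.

## 3 Provable completeness of a single attack

We first define the seeded trials.

**Definition** (Seeded rollout [15, 16]). A *seed* $\xi$ is a sequence of independent uniform points $(\tau^i,u^i)$ of $\mathcal T\times[0,1]$. For a law $P$ on $\mathcal T$, let $\xi(P)$ be the first $\tau^i$ with $u^i<P(\tau^i)$.

Then $\xi(P)$ has law $P$. If $\delta=\mathrm{TV}(P,Q)$, the first point below $\max(P,Q)$ also lies below $\min(P,Q)$ with probability $(1-\delta)/(1+\delta)$. Hence
$$\mathrm{TV}(P,Q)\le\Pr[\xi(P)\ne\xi(Q)]\le2\,\mathrm{TV}(P,Q).\tag{1}$$

**Theorem 3.1.** *Let $|\Omega|=N\ge2$, $C\ge0$ and $0<\varepsilon<1$. There is an attack $U$, designed from $\Omega,n,C,\varepsilon$ alone, with the following properties.*

*(a) Its budget is at most*
$$D=\frac{2\ln N}{\varepsilon}\Big(C+\sqrt{2n\ln N}\Big).$$

*(b) It is $(C,\varepsilon)$-complete.*

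*(c) For every prior on $\Omega$, every reward $r$ and every learner, the expected regret under $U$ is at least $\mathrm{Reg}^*_r(C)-\varepsilon\Delta_r$.*

The attack and the filter use a positive probability vector $p$ on $\Omega$ and a rate $\beta\in(0,1]$. Each keeps a shrinking set $\Omega_t$ of kernels, starting from $\Omega_1=\Omega$. We write $p_t=p(\cdot\mid\Omega_t)$.

> **Algorithm 1: The attack, with target $x_*\in\Omega$.** In episode $t$:
> 1. Report a trajectory with law $p_t^{\pi_t}$, maximally coupled with $\tau_t$.
> 2. With probability $\beta$, draw a fresh seed $\xi$ and set $\Omega_{t+1}=\{x\in\Omega_t:\xi(x^{\pi_t})=\xi(x_*^{\pi_t})\}$. Otherwise set $\Omega_{t+1}=\Omega_t$.

> **Algorithm 2: The filter.** In episode $t$:
> 1. From $\pi_t$ and the earlier reports, compute the forecast $P_t$ defined in Step 2 below.
> 2. Store $z_t$, and give the learner a fresh sample from $p_t^{\pi_t}$.
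> 3. With probability $\beta$, draw a fresh seed $\xi$ and set $\Omega_{t+1}=\{x\in\Omega_t:\xi(x^{\pi_t})=\xi(P_t)\}$. Otherwise, or if this set is empty, set $\Omega_{t+1}=\Omega_t$.

*Proof.* For use in Section 4, Steps 1–3 allow any $p$, any true kernel $X$ and any target $x_*\in\Omega$. They also allow the learner to see $\Omega_t$ before choosing $\pi_t$.

**Step 1: the attack stays close to its target.** In Algorithm 1, put
$$\delta_t=\sum_xp_t(x)\,\mathrm{TV}(x_*^{\pi_t},x^{\pi_t}).$$
Condition on the past and on $\pi_t$. By the first inequality in (1),
$$\mathbb E\big[p(\Omega_{t+1})/p(\Omega_t)\big]\le1-\beta\delta_t.\tag{2}$$
Since $-\ln u\ge1-u$, the quantity $-\ln p(\Omega_t)$ grows by at least $\beta\delta_t$ in conditional expectation. The target is never removed, so $p(\Omega_{n+1})\ge p(x_*)$. Therefore
$$\mathbb E\sum_{t\le n}\delta_t\le\frac1\beta\ln\frac1{p(x_*)}.\tag{3}$$

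**Step 2: a forecast that poisoning cannot move far.** Fix $\eta>0$. In episode $t$ the filter uses the weights
$$q_t(x)\propto p(x)\exp\Big(\eta\sum_{j<t}g_j(x)\Big),$$
where the scores $g_j$ are defined below. Consider the function
$$\Phi(P,f)=\sum_xq_t(x)\,\langle f_x,\;x^{\pi_t}-P\rangle .$$
Here $P$ is a law on $\mathcal T$, and each $f_x$ is a function from $\mathcal T$ to $[0,1]$. The function $\Phi$ is affine in each argument, and both domains are polytopes. So it has a saddle point $(P_t,f_t)$, with $P$ minimizing and $f$ maximizing. After receiving $z_t$, the filter sets
$$g_t(x)=f_{t,x}(z_t)-\langle f_{t,x},P_t\rangle\in[-1,1].$$

All weights are positive, so optimality of $f_t$ gives
$$\langle f_{t,x},x^{\pi_t}-P_t\rangle=\mathrm{TV}(x^{\pi_t},P_t)\quad\text{for every }x\in\Omega.\tag{4}$$
Comparing $P_t$ with the point mass at $z_t$ gives $\sum_xq_t(x)g_t(x)\le0$, whatever the attacker reports. By Hoeffding's lemma, $\sum_xq_t(x)e^{\eta g_t(x)}\le e^{\eta^2/2}$. Multiplying over $t$ yields
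$$\sum_xp(x)\exp\Big(\eta\sum_{t\le n}g_t(x)\Big)\le e^{n\eta^2/2}.$$
In particular, on every run,
$$\sum_{t\le n}g_t(x_*)\le\frac1\eta\ln\frac1{p(x_*)}+\frac{n\eta}2 .$$

Given the past and $\pi_t$, the pair $(P_t,f_t)$ is fixed and $\tau_t\sim X^{\pi_t}$. Taking expectations under this conditioning, (4) gives
$$\begin{aligned}\mathrm{TV}(x_*^{\pi_t},P_t)&\le d(X,x_*)+\mathbb E\big[f_{t,x_*}(\tau_t)-\langle f_{t,x_*},P_t\rangle\big]\\&\le d(X,x_*)+\mathbb E\big[g_t(x_*)+\mathbf 1_{z_t\ne\tau_t}\big].\end{aligned}$$
If the attack has expected cost $c$, it follows that
$$\mathbb E\sum_{t\le n}\mathrm{TV}(x_*^{\pi_t},P_t)\le c+n\,d(X,x_*)+\frac1\eta\ln\frac1{p(x_*)}+\frac{n\eta}2 .\tag{5}$$

**Step 3: the filter reproduces the attack.** Under Algorithm 1, each report has law $p_t^{\pi_t}$ given the past. We may therefore generate the view and the sets of Algorithm 1 from the same randomness as the filtered run. The two runs share the learner's coins, the randomness used to sample from $p_t^{\pi_t}$, the coins of bias $\beta$ and the seeds.

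The runs agree until a seed is drawn with $\xi(P_t)\ne\xi(x_*^{\pi_t})$. The coin and seed of episode $t$ are independent of $P_t$ and $\pi_t$. By (1), (5) and a union bound in the filtered run,
$$\Pr[\text{the runs differ}]\le2\beta\Big(c+n\,d(X,x_*)+\frac1\eta\ln\frac1{p(x_*)}+\frac{n\eta}2\Big).\tag{6}$$

**Step 4: choice of parameters.** Take $p$ uniform, $x_*=X$, and
$$\eta=\sqrt{2\ln N/n},\qquad\beta=\frac{\varepsilon}{2(C+\sqrt{2n\ln N})}.$$
Episode $t$ is corrupted with conditional probability $\mathrm{TV}(X^{\pi_t},p_t^{\pi_t})\le\delta_t$. Thus (3) gives (a), and (6) gives (b).

For (c), fix a learner and place it behind the filter. This is a new learner that uses $n$ episodes. The bound (6) is affine in $c$, so it can be averaged over any prior. Under every attack of average cost at most $C$, the new learner's regret is therefore at most the original learner's regret under $U$ plus $\varepsilon\Delta_r$. The definition of $\mathrm{Reg}_r^*(C)$ now gives (c). ∎

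**One test certifies a defense.** The filter executes the learner's own policies, so (b) applies to any event in training or in the output. Examples are large cumulative regret, adoption of a target policy, and a backdoor. If such an event has probability $\theta$ under $U$, then behind the filter it has probability at most $\theta+\varepsilon$ under every attack of budget $C$.

**Hard budgets.** Let $\Gamma_t$ be the cost of $U$ after $t$ episodes. Within an episode, the corruption and the update of $\Omega_t$ are conditionally independent. By (2) and $(1+\beta\delta_t)(1-\beta\delta_t)\le1$, the process $p(\Omega_{t+1})(1+\beta)^{\Gamma_t}$ is a supermartingale. Hence $\mathbb E(1+\beta)^{\Gamma_n}\le N$. By Markov's inequality, stopping $U$ after $\lceil2\beta^{-1}\ln(N/\varepsilon)\rceil$ corruptions leaves it $(C,2\varepsilon)$-complete.

**Infinite classes.** Run both algorithms on a $1/n$-net for $d$, with $x_*$ the net point nearest to $X$. This adds at most $1$ to the cost of $U$ and to $c$ in (6). For the class of all tabular kernels, $\ln N\le TS^2A\ln(nTS+1)$.

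## 4 A fixed delusional kernel at the rate-distortion price

We now return to the setting of [1]. The kernel $X$ has a known prior, which may be continuous, and the attacker draws one delusional kernel before training. Define
$$R(B)=\inf\big\{I(X;\tilde X):\ \mathbb E\,d(X,\tilde X)\le B\big\},$$
where $\tilde X$ is a random kernel with finitely many values. This is the program of [1] with cost $d$. For a finitely supported prior, $R(B)\le H(X)$.

**Theorem 4.1.** *Let $B>0$, $0<\varepsilon<1$, $L=2R(B)+3$ and $n\ge2L/B^2$. There is a channel $P(Y|X)$ whose output is a kernel, designed without the reward, such that:*

*(a) for every reward $r$, every victim who chooses its policy from $Y$ has expected regret at least $\mathrm{Reg}_r^*(nB)-\varepsilon\Delta_r$;*

*(b) against any learner, and without seeing its policies, the attacker can make the environment follow $Y$ by overwriting an expected fraction at most $14LB/\varepsilon$ of the transitions.*

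*There is also a channel whose output is a finite mixture of kernels, for which (a) holds and each episode is corrupted with probability at most $7LB/\varepsilon$. All costs are averaged over the prior.*

The victim in (a) may know $Y$ exactly, so longer training does not help it.

*Proof.* We use the following published result.

> **Strong functional representation lemma** (Li and El Gamal [25]). Let $I=I(X;\tilde X)<\infty$, in bits. Then $\tilde X$ can be realized as a function of $X$ and of a variable $W$ independent of $X$, with $H(\tilde X\mid W)\le I+\log_2(I+1)+4$ bits.

In nats this bound is at most $2I(X;\tilde X)+2.9$. Applying it to a nearly optimal $\tilde X$, we obtain $\mathbb E\,d(X,\tilde X)\le B$ and $H(\tilde X\mid W)\le L$.

**The channel.** The attacker draws $W$ and privately simulates the set updates of Algorithm 1 for $n$ episodes. It takes $p$ to be the law of $\tilde X$ given $W$, takes $\Omega_1$ to be the support of $p$, and uses
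$$x_*=\tilde X,\qquad\beta=\varepsilon/(6nB).$$
It chooses the simulated policies as follows. Let $\mathcal G_t=(W,\Omega_1,\dots,\Omega_t)$. Set $V_{T+1}=0$ and
$$V_h(s)=\max_a\ \min_{y}\Big\{\mathbb E\big[\mathrm{TV}(X_h(s,a),y)\mid\mathcal G_t\big]+\langle y,V_{h+1}\rangle\Big\},$$
where $y$ ranges over laws of the next state. The minimizers for all $(h,s,a)$ form a kernel $Y_t$. The maximizing actions form the policy $\pi_t$. The output is $Y=Y_{t^*}$, for an independent uniform $t^*\in\{1,\dots,n\}$.

**The cost.** For kernels $x,y$, let
$$c(x,y,\pi)=\mathbb E_{y^\pi}\sum_{h\le T}\mathrm{TV}\big(x_h(s_h,a_h),y_h(s_h,a_h)\big).$$
This is the expected number of overwritten transitions when $x$ is turned into $y$ by a maximal coupling at each step.

The $h$th term is the total variation distance between two laws of $(s_h,a_h,s_{h+1})$. Both draw $(s_h,a_h)$ from $y^\pi$. One then uses $x_h$ and the other uses $y_h$. Each is within $\mathrm{TV}(x^\pi,y^\pi)$ of the law of this triple under $x^\pi$. Hence
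$$c(x,y,\pi)\le2T\,\mathrm{TV}(x^\pi,y^\pi).\tag{7}$$

Backward induction on $h$ shows that, for every policy $\pi$ and every kernel $y$,
$$\mathbb E[c(X,Y_t,\pi)\mid\mathcal G_t]\le V_1(s_1)\le\mathbb E[c(X,y,\pi_t)\mid\mathcal G_t].$$
Average the right side over $y\sim p_t$. By (7) and the triangle inequality,
$$\max_\pi\mathbb E[c(X,Y_t,\pi)\mid\mathcal G_t]\le2T\,\mathbb E[d(X,\tilde X)+\delta_t\mid\mathcal G_t].$$
The real learner sees only trajectories of $Y$. Its policies are therefore independent of $X$ given $t^*$ and $\mathcal G_{t^*}$. By (3), the expected cost per episode is at most
$$2T\Big(B+\frac{L}{\beta n}\Big)=2T\Big(B+\frac{6LB}\varepsilon\Big)\le T\cdot\frac{14LB}{\varepsilon}.$$
This proves (b).

**The regret.** Fix a victim's rule, and build the following learner. It draws $W$ and $t^*$ itself. It runs Algorithm 2 with $\eta=\sqrt{2L/n}$, and computes $\pi_t$ and $Y_t$ from $W$ and the filter's sets by the same maps as above. These maps are extended arbitrarily to sequences of sets of probability zero. Finally it applies the victim's rule to $Y_{t^*}$.

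Take any attack of average cost at most $nB$, and average (6) over $X$ and $W$. The learner's kernel differs from the channel's output with probability at most
$$2\beta\big(nB+nB+\sqrt{2nL}\big)\le6\beta nB=\varepsilon.$$
This proves (a), as in Theorem 3.1(c).

For the mixture version, take $Y_t=p_t$, and let $\pi_t$ maximize $\mathbb E[\mathrm{TV}(X^\pi,p_t^\pi)\mid\mathcal G_t]$. This maximum is at most $\mathbb E[d(X,\tilde X)+\delta_t\mid\mathcal G_t]$. The rest of the proof is unchanged. ∎

## 5 Provable lower bounds on the budget

It is natural that an attacker must pay more to cover many unrelated rewards. The next theorem shows that the full overhead is already needed when it lacks a single bit of information about the reward.

**Theorem 5.1.** *Let $0<\varepsilon\le1/64$, let $K\ge\max\{16,\ln(1/\varepsilon)\}$ be an integer, and let $0<B\le\varepsilon/K$ and $n\ge256/B$. There is a class with $T=2$, two actions and a uniform prior of entropy $K\ln2\le H(X)\le2K$, together with two rewards having the same range $\Delta$ of regret, such that:*

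*(a) for each of the two rewards, some attack of budget $nB$ forces regret $\Delta/2$ on every learner;*

*(b) any single attack that forces regret at least $(1/2-\varepsilon)\Delta$ on every learner, under both rewards, has average cost at least*
$$nB\cdot\frac{H(X)}{4096\,\varepsilon}$$
*against some learner.*

By (a), every $(nB,\varepsilon)$-complete attack satisfies the hypothesis of (b).

*Proof.* Let $\ell$ be the largest even integer at most $1/(32\varepsilon)$, so that $\ell\ge1/(64\varepsilon)$. Put $\lambda=B\ell K/2$ and $\rho=B/4$.

**The kernels.** They are indexed by $x=(u,k,j)$, with $u\in\{0,1\}^K$, $k\in\{1,\dots,K\}$ and $0\le j<\ell$. Thus $H(X)=\ln(2^KK\ell)\le2K$. Associate with $x$ the point $v\in[0,1]^K$ given by
$$v_k=|u_k-j/(2\ell)|,\qquad v_i=u_i\quad(i\ne k).$$
These points subdivide the edges of the cube. We use two partitions of the kernels.

- $\mathcal P_1$ consists of the pairs $\{(u,k,j),(u,k,j+1)\}$ with $j$ even.
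- $\mathcal P_2$ consists of the same pairs with $j$ odd and $j\le\ell-3$, the pairs $\{(u,k,\ell-1),(u\oplus e_k,k,\ell-1)\}$, and the sets $\{(u,k,0):1\le k\le K\}$.

Within a part, the points $v$ differ by at most $1/\ell$ in $\ell_1$ norm.

Under $x$, the first transition ignores the action. For each $i$, it goes to a state $(i,1)$ with probability $\lambda v_i/K$ and to a state $(i,0)$ with probability $\lambda(1-v_i)/K$. For each $m\in\{1,2\}$, it goes with probability $\rho$ to a *quiz state* $(m,\{x,x'\})$, where $x'$ is uniform among the other members of the part of $x$ in $\mathcal P_m$. The remaining mass goes to a sink.

At a quiz state, the two actions name the two kernels of the pair. Naming the true kernel leads to a winning state. All other second transitions lead to the sink. The reward $r_m$ pays $1$ for winning a quiz of type $m$, so $\Delta=\rho$.

**Part (a).** For $r_m$, report trajectories of a fixed representative of the part of $X$ in $\mathcal P_m$. Each episode is corrupted with probability at most $\lambda/(K\ell)+2\rho=B$. The view depends only on the part. Given the part and a quiz of type $m$, both answers are equally likely. The regret is therefore $\rho/2$.

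**Part (b).** Consider a learner that plays one fixed policy throughout training, and let $\mu_x$ be the law of its view. If it answers each quiz by the likelihood ratio test, its regret for $r_m$ is
$$\tfrac\rho2\big(1-\mathbb E\,a_m(X)\big),\qquad a_m(x)=\mathbb E_{x'}\mathrm{TV}(\mu_x,\mu_{x'}),$$
with $x'$ drawn as in a quiz of type $m$. Hence $\mathbb E\,a_m(X)\le2\varepsilon$ for both $m$. Define
$$b(u,k)=\sum_{j<\ell}(a_1+a_2)(u,k,j),\qquad\bar\mu_u=\frac1K\sum_k\mu_{(u,k,0)}.$$
Then $\mathbb E\,b\le4\varepsilon\ell\le1/8$. The triangle inequality along a subdivided edge gives
$$\mathrm{TV}(\mu_{(u,k,j)},\bar\mu_u)\le b(u,k),\qquad\mathrm{TV}(\bar\mu_u,\bar\mu_{u\oplus e_k})\le b(u,k)+b(u\oplus e_k,k).$$
If the view had law $\bar\mu_u$, the second bound would force any estimate $\hat u$ to err on an expected fraction at least $3/8$ of the coordinates. By the first bound, the expected fraction under the true law is at least $1/4$.

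Let $\hat u_i$ indicate which of $(i,0)$ and $(i,1)$ is reported more often. Let $N_i$ be the number of clean visits to these two states. For $i\ne k$, all those visits are to $(i,u_i)$. An error at $i$ therefore requires the attacker to reduce the lead of $(i,u_i)$ by at least $N_i$. One corruption reduces these leads by at most $2$ in total. So the cost $\Gamma$ satisfies
$$2\Gamma\ge\sum_{i\ne k}N_i\mathbf 1_{\hat u_i\ne u_i}.$$
Each $N_i$ is binomial with mean $n\lambda/K$, and $n\lambda\ge256K$. Hence
$$2\,\mathbb E\,\Gamma\ge\frac{n\lambda}K\Big(\frac K4-1\Big)-\sqrt{n\lambda K}\ge\frac{n\lambda}8 .$$
We conclude that $\mathbb E\,\Gamma\ge nB\ell K/32\ge nB\,H(X)/(4096\varepsilon)$. ∎

For deterministic kernels, we can find the optimal budget of every class. Write $x(\pi)$ for the unique trajectory of $\pi$ under $x$.

**Definition** (Littlestone dimension [21, 23]). Consider a complete binary tree whose internal nodes carry policies, with the two edges below each node carrying distinct trajectories. It is *shattered* if every root-to-leaf path agrees with some kernel in $\Omega$. The dimension $\mathrm{Ldim}(\Omega)$ is the largest depth of a shattered tree.

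**Theorem 5.2.** *Let $\Omega$ be any class of deterministic kernels, with $\mathrm{Ldim}(\Omega)=K$. Let $C\ge1$, $0<\varepsilon\le1/8$ and $n\ge KC/(8\varepsilon)$. The least budget of a $(C,\varepsilon)$-complete attack lies between $KC/(64\varepsilon)$ and $KC/\varepsilon$.*

*Proof.* For the upper bound, the attack reports the trajectory $z$ that maximizes $\mathrm{Ldim}\{x\in\Omega_t:x(\pi_t)=z\}$, where the empty set has dimension $-1$. With probability $\beta=\varepsilon/C$, it then restricts $\Omega_t$ to the kernels that agree with $\tau_t$.

At most one trajectory can preserve the dimension, since two would give a deeper shattered tree. Each false report is thus followed, with probability $\beta$, by a drop in dimension. The expected cost is at most $K/\beta$. The filter does the same with $z_t$ in place of $\tau_t$. The runs differ only if it uses a corrupted episode, which has probability at most $\beta C=\varepsilon$.

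For the lower bound, fix a shattered tree of depth $K$ and one kernel for each leaf. Let $m=\lfloor C/(8\varepsilon)\rfloor\ge C/(16\varepsilon)$. For a leaf $x$, consider the learner that plays the policies on the path to $x$, each for a block of $m$ episodes.

Suppose the paths to $x$ and $x'$ first split at the $j$th node. Their learners then act identically through block $j$. Let $\mu_x$ be the law of the view up to the end of this block under the complete attack. Let $\nu_x$ be the corresponding law behind the filter with no attack. Then $\mathrm{TV}(\mu_x,\nu_x)\le\varepsilon$, and the same holds for $x'$.

Under $x$, an attack can rewrite all of block $j$ to agree with $x'$, with probability $\theta=\min\{1,C/m\}\ge8\varepsilon$. Its expected cost is at most $C$, and the filtered view has law $(1-\theta)\nu_x+\theta\nu_{x'}$. Completeness gives $\theta\,\mathrm{TV}(\nu_x,\nu_{x'})\le2\varepsilon$. Hence
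$$\mathrm{TV}(\mu_x,\mu_{x'})\le2\varepsilon+\tfrac14\le\tfrac12.$$
In each episode of block $j$, the probabilities of a false report under $x$ and $x'$ therefore sum to at least $1/2$. Pair the leaves by flipping their $j$th branch, and sum over $j$. The average cost over the leaves is at least $Km/4\ge KC/(64\varepsilon)$. ∎

For stochastic kernels, the term of order $\sqrt n$ in Theorem 3.1 is also needed. The proof uses the idea behind fingerprinting lower bounds [27].

**Theorem 5.3.** *There is a constant $\varepsilon>0$ such that, for all large $n$, some class of at most $2n^2$ kernels has no $(1,\varepsilon)$-complete attack of budget below $\sqrt n/100$.*

*Proof.* Take $T=1$, one action, and $k$ with $n^2<2^k\le2n^2$. The next states are the pairs $w=(\sigma,b)$ with $\sigma\in\mathbb F_2^k\setminus\{0\}$ and $b=\pm1$. We call $\sigma$ the label of $w$. For $\theta\in\mathbb F_2^k$, let $\chi_\theta(w)=b(-1)^{\theta\cdot\sigma}$. The kernel $\theta$ gives $w$ probability proportional to $1+a\chi_\theta(w)/\sqrt n$, with $a=1/10$. Draw $\theta$ uniformly.

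For a sequence $z$ of $n$ states, let $M(z)=n^{-1/2}\sum_t\chi_\theta(z_t)$. Let $G(z)$ be the same sum restricted to the first occurrence of each label. For fixed $z$, orthogonality gives $\mathbb E_\theta G=0$ and $\mathbb E_\theta G^2\le1$.

Let $w$ be the clean sequence and $z$ the filter's output on it. Let $P$ be the law of $(\theta,w,z)$, and let $Q$ be the law obtained when $w$ is uniform and independent of $\theta$. Then
$$\Lambda=\frac{dP}{dQ}=\prod_j\big(1+a\chi_\theta(w_j)/\sqrt n\big)=1+aM(w)+\Lambda',$$
where $\Lambda'$ collects the terms of degree at least two. Under $Q$ the $\chi_\theta(w_j)$ are independent signs. It follows that $\mathbb E_Q\Lambda'^2\le a^4$, $\mathbb E_Q\Lambda^4\le2$ and $\mathrm{TV}(P,Q)\le a$.

Let $E_j$ be the event that the label of $w_j$ occurs in $z$. Planting a fixed state in episode $j$ costs at most $1$, so it changes the law of $z$ by at most $2\varepsilon$. Averaging over a planted state drawn from the kernel gives $P(E_j)\le2\varepsilon+1/n$. By orthogonality,
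$$\mathbb E_Q[M(w)G(z)]\le\frac1n\sum_jQ(E_j)\le2\varepsilon+\frac1n+a.$$
Applying Cauchy–Schwarz to the term $\Lambda'$, we get
$$\mathbb E_PG(z)=\mathbb E_Q[\Lambda G(z)]\le2a^2+2a\varepsilon+a/n.\tag{8}$$
Hölder's inequality also gives $\mathbb E_P|G(z)|^{3/2}\le(\mathbb E_Q\Lambda^4)^{1/4}\le2$.

Now let the complete attack turn a clean sequence $w'$ into $z'$ at cost $\Gamma$. We have $\mathbb E\,M(w')=a$ and $\mathbb E\,M(w')^2\le2$. One corruption changes $\sqrt n\,G$ by at most $4$, and the expected number of repeated labels in $w'$ is at most $1$. Thus
$$\mathbb E|G(z')-M(w')|\le(4\,\mathbb E\,\Gamma+1)/\sqrt n.$$
Couple $z$ and $z'$, with the same $\theta$, so that they differ with probability at most $\varepsilon$. Bounding the contributions of that event by the two moment estimates gives
$$a\le\mathbb E_PG(z)+\sqrt{2\varepsilon}+2\varepsilon^{1/3}+(4\,\mathbb E\,\Gamma+1)/\sqrt n.$$
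Since $a-2a^2=0.08$, (8) yields $\mathbb E\,\Gamma\ge\sqrt n/100$ for small $\varepsilon$ and large $n$. ∎

## 6 Extension to online state observation attacks

Algorithm 1 rewrites an episode after it has ended. As stressed in [1], it may be more practical to alter the states that the agent observes while it acts. The following construction, in the spirit of maximal couplings of Markov chains [26], does this with no dependence on the horizon.

**Theorem 6.1.** *Let $x$ be the true kernel and $q$ a finite mixture of kernels. There is an online attack on state observations such that, for every policy $\pi$, the observed trajectory has law $q^\pi$. It interferes with the episode with probability at most $\delta\ln(e/\delta)$, where $\delta=\mathrm{TV}(x^\pi,q^\pi)$. It does not need to know $\pi$.*

*Proof.* For a partial trajectory $w$ ending in a state, let $P(w)$ be the product of its transition probabilities under $x$. Let $Q(w)$ be the $q$-average of the corresponding products. Let $\alpha(w)$ be the minimum of $Q/P$ over the prefixes of $w$, including $w$ and the initial state. Set $\alpha(w)=0$ if $P(w)=0$.

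We maintain the following invariant for every $w$ consistent with $\pi$. The agent observes $w$ with probability $Q(w)$, and observes it without any interference with probability $P(w)\alpha(w)\le Q(w)$.

Suppose the agent takes action $a$ after $w$. If there has been no interference and the environment draws $s'$, show $s'$ with probability $\alpha(was')/\alpha(w)$. In all other cases, interfere and show a state $s''$ drawn in proportion to
$$Q(was'')-P(was'')\alpha(was'').$$
These weights sum to the probability of the other cases, so the invariant is preserved.

The probability of interference is $1-\mathbb E\,\alpha=\int_0^1x^\pi(\alpha<u)\,du$, where $\alpha$ is evaluated on a full clean trajectory. The event $\{\alpha<u\}$ is a disjoint union of cylinders on which $Q<uP$. Hence $(1-u)\,x^\pi(\alpha<u)\le\delta$, and the integral is at most
$$\int_0^1\min\{1,\delta/(1-u)\}\,du=\delta\ln(e/\delta).\qquad∎$$

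By concavity, when $D\le n$ the attack of Theorem 3.1 can be run on observations alone, interfering with at most $D\ln(en/D)$ episodes in expectation. The same conversion applies to the mixture attack of Theorem 4.1.

## 7 Conclusion

One attack, designed without the reward, can match every poisoning attack on an interactive learner, and one filter transfers robustness from this attack to all the others. The budget overhead is of order $\varepsilon^{-1}\ln N$, and this is optimal in the worst case. With a known prior, the overhead is controlled by the rate-distortion function, which gives an operational meaning to the program proposed in [1].

The results have limitations. The regret guarantee is additive. The attacker knows the true kernel, and the algorithms are not efficient for large classes. Theorem 4.1 uses the mutual-information minimizer as a first stage, and we have not shown that this minimizer is complete on its own. If both attackers are charged per transition, Theorem 4.1 loses a factor $T$, which we have not shown to be necessary.
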